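# A short proof of the improvement theorem for gradient projection and local region search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem (Theorem 5) of Yang's gradient projection and local region search method for multiobjective optimisation. The setting is a smooth problem with a compact, possibly nonconvex, feasible set and a utility function with positive gradient. Suppose the current efficient solution is nonstationary and satisfies the constraint qualification under which the method's normal vectors are defined. Then, for every sufficiently small step size, every solution of the auxiliary problem is efficient and raises the utility by at least a constant multiple of the step size. Where there are several normal directions one of them has to be selected, and a rule is given. The proof compares the new solution with a dominated point of a small simplex. Examples show that neither nonstationarity nor the selection can be omitted, and that the theorem does not imply convergence of the iterates.

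*Keywords:* Multiobjective optimisation; Utility functions; Gradient projection; Normal vectors

## 1. Introduction

A decision maker who wishes to improve on an efficient solution must accept a loss in some objective. Local preference information has long been used to guide such trade-offs, for example in the method of Geoffrion et al. [2]. In Yang's method [11], the utility gradient is projected onto a tangent plane of the efficient frontier. The negative components of the projection determine the permitted losses, and the linearised utility is maximised subject to these limits. Theorem 5 of [11] justifies the step: with a small enough step size, it produces a different efficient solution whose utility is no lower.

The argument in [11] draws on two earlier lemmas, an efficiency theorem and an optimality theorem. It then constructs a cone between two tangent planes and an associated feasible subregion. Two points are treated informally. One is that this subregion is nonempty, and the other is that the linear gain outweighs the Taylor remainder at the unknown new solution. Later developments of the method [4,12] use minimax or reference point subproblems. We know of no other proof of the theorem.

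The present proof takes a shorter route. When the normal direction is unique, the projection is tilted slightly towards the lower corner of the local region, which gives an attainable gain. The new solution then lies above a point of a fixed simplex scaled by the step size. Since the utility is increasing, it only needs to be expanded on that simplex. The position of the new solution never has to be estimated. No result of [11] is used, and the conclusion is stronger, since the improvement is strict and of first order.

The statement in [11] needs to be made precise in two respects. First, its hypothesis "not optimal" is used in its proof to mean "not stationary", and we use it in the same sense. Second, it does not say which normal vector is meant when there are several, and we show how to choose one. The statement is false if stationary solutions or arbitrary normal vectors are admitted.

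Several ingredients are classical. The efficiency argument in Lemma 1 is the standard one for weighted sums with bounds on the objectives [1,10]. The use of feasible arcs in Lemma 2 goes back to Kuhn and Tucker (see [6]). Cones of trade-off directions were studied in [3,5]. The rule for choosing a normal vector is a one-sided variant of Moreau's decomposition [7].

Section 2 sets up the auxiliary problem and the normal vectors. Section 3 states and proves the theorem, and Section 4 contains the examples.

## 2. The local problem and its normal vectors

### 2.1. The auxiliary problem

Vector inequalities, including strict ones, are componentwise, and $|v|$ is the Euclidean norm. We write $v_i^+=\max\{v_i,0\}$ and $v^-=v^+-v$.

As in [11], consider

$$\max\ F(X)=[f_1(X)\ \cdots\ f_k(X)]^{\mathrm T}\quad\text{s.t.}\quad X\in\Omega,\tag{1}$$

$$\Omega=\{X\in\mathbb R^n\mid g_j(X)\le0,\ h_l(X)=0;\ j=1,\dots,m_1,\ l=1,\dots,m_2\}.$$

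All functions are continuously differentiable and $\Omega$ is compact. The utility $u:\mathbb R^k\to\mathbb R$ is continuously differentiable with $\nabla u>0$. A solution $X\in\Omega$ is *efficient* if no $X'\in\Omega$ has $F(X')\ge F(X)$ and $F(X')\ne F(X)$.

Fix the current efficient solution $X^0$. To shorten the formulae, translate so that $F(X^0)=0$ and $u(0)=0$, and put $\sigma=\nabla u(0)>0$. Given a vector $b\ge0$ of permitted losses and a step size $\alpha>0$, the auxiliary problem (problem (20) of [11]) is

$$\max\ \sigma^{\mathrm T}y\quad\text{s.t.}\quad X\in\Omega,\quad y\ge0,\quad F(X)\ge-\alpha b+y.\tag{2}$$

For fixed $X$, the best choice of $y$ is $F(X)+\alpha b$. Thus problem (2) is equivalent to

$$\max\ \sigma^{\mathrm T}F(X)\quad\text{s.t.}\quad X\in\Omega,\quad F(X)\ge-\alpha b.\tag{3}$$

**Lemma 1.** *Problem (3) has an optimal solution, and each of its optimal solutions is efficient for problem (1).*

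**Proof.** The feasible set is compact and contains $X^0$, so an optimal solution exists. A point of $\Omega$ dominating it would also be feasible, and would have a larger objective value because $\sigma>0$. □

### 2.2. Attainable directions and normal vectors

Let $J$ be the Jacobian matrix of $F$ at $X^0$, and let

$$L=\{\xi\mid \nabla g_j(X^0)^{\mathrm T}\xi\le0\text{ whenever }g_j(X^0)=0,\quad \nabla h_l(X^0)^{\mathrm T}\xi=0\text{ for all }l\}.$$

Normal vectors are defined in [11, Theorem 3] under the *constraint qualification* [6]. We use it in the following form: the initial velocities $\xi$ of arcs $X(\alpha)=X^0+\alpha\xi+o(\alpha)$, lying in $\Omega$ for small $\alpha\ge0$, are dense in $L$. This holds, for instance, if the constraints are linear or the active constraint gradients are linearly independent.

Define

$$C=\{w\in\mathbb R^k\mid w<J\xi\text{ for some }\xi\in L\}.\tag{4}$$

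This is an open convex cone containing every $w<0$.

**Lemma 2.** *Suppose the constraint qualification holds and $w\in C$. Then for every sufficiently small $\alpha>0$ there is an $X\in\Omega$ with $F(X)\ge\alpha w$.*

**Proof.** The inequality in (4) is strict, so $\xi$ may be taken to be the velocity of a feasible arc. Then $F(X(\alpha))=\alpha J\xi+o(\alpha)\ge\alpha w$ for small $\alpha$. □

A *normal vector* at $X^0$ is a vector $N\neq0$ with $N^{\mathrm T}w\le0$ for all $w\in C$. Equivalently, $N\ne0$, $N\ge0$ and $N^{\mathrm T}J\xi\le0$ for all $\xi\in L$. We call $X^0$ *regular* if it has exactly one normal vector up to a positive factor. We call it *stationary* if $\sigma$ is a normal vector.

**Remark 1.** These are the normal vectors of [11]. By Farkas' lemma, $N^{\mathrm T}J\xi\le0$ holds on $L$ exactly when

$$\sum_iN_i\nabla f_i(X^0)=\sum_{j:\,g_j(X^0)=0}\beta_j\nabla g_j(X^0)+\sum_l\gamma_l\nabla h_l(X^0)$$

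for some $\beta_j\ge0$ and real $\gamma_l$. Write $N_i=\omega_i\lambda_i$, where $\omega_i>0$ are the minimax weights of [11], and scale so that $\sum_i\lambda_i=1$. This gives the Kuhn–Tucker system of [11, Theorem 3]. Stationarity is therefore condition (11) of that paper.

## 3. The local region search step

### 3.1. Gradient projection and permitted losses

For a normal vector $N$, the projection of $\sigma$ onto the tangent plane is

$$d=\sigma-cN,\qquad c=\frac{\sigma^{\mathrm T}N}{|N|^2}>0.\tag{5}$$

It does not depend on the length of $N$, and it satisfies $N^{\mathrm T}d=0$ and $\sigma^{\mathrm T}d=|d|^2$. If $X^0$ is nonstationary, then $d\ne0$.

The permitted losses are those of Eqs. (15)–(17) in [11]:

$$\begin{cases}b=d^- &\text{if } d \text{ has a negative component},\\ b_i>0\text{ where }d_i=0,\text{ and }b_i=0\text{ elsewhere}&\text{if }d\ge0.\end{cases}\tag{6}$$

The second line is the perturbation step of [11]. The positive values used in it may be arbitrary. In that case $d$ does have a zero component, since $N^{\mathrm T}d=0$. In both cases,

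$$b\ne0,\qquad d\ge-b,\qquad b_i>0\ \Rightarrow\ d_i\le0.\tag{7}$$

### 3.2. Improvement analysis

**Theorem 1.** *Let $X^0$ be an efficient, nonstationary solution at which the constraint qualification holds. Let $b$ satisfy (6), where $N$ is the normal vector if $X^0$ is regular, and is the normal vector (10) below otherwise. Then there is a constant $\kappa>0$ such that, for all sufficiently small $\alpha>0$, every optimal solution $X^\alpha$ of the auxiliary problem is efficient and satisfies*

$$u(F(X^\alpha))\ge u(F(X^0))+\kappa\alpha.$$

*In particular, $X^\alpha\ne X^0$.*

**Proof.** Existence and efficiency are given by Lemma 1. We show in (a) that the inequality follows from the existence of a vector $w$ with

$$w\in C,\qquad w\ge-b,\qquad \eta:=\sigma^{\mathrm T}w>0.\tag{8}$$

Such a vector is given in (b) for regular solutions and in (c) for the others.

(a) *The gain in utility.* Let $\alpha$ be small and put $z=F(X^\alpha)$. The point supplied by Lemma 2 is feasible for (3), so $\sigma^{\mathrm T}z\ge\alpha\eta$. Since $\sigma^{\mathrm T}(-b)\le0$, the segment from $-b$ to $z/\alpha$ contains a point $s$ with $\sigma^{\mathrm T}s=\eta$. As $z/\alpha\ge-b$, we have $-b\le s\le z/\alpha$. Hence $s$ belongs to the simplex

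$$\{s\mid s\ge-b,\ \sigma^{\mathrm T}s=\eta\},$$

which is independent of $\alpha$ and is bounded because $\sigma>0$. Since $u$ is increasing and differentiable at $0$,

$$u(z)\ge u(\alpha s)=\alpha\eta+o(\alpha),$$

with a remainder that is uniform over the simplex. Take $\kappa=\eta/2$.

(b) *Regular solutions.* Put

$$w=(1-\varepsilon)d-\varepsilon b,\tag{9}$$

with $\varepsilon\in(0,1)$ so small that $\sigma^{\mathrm T}w=(1-\varepsilon)|d|^2-\varepsilon\sigma^{\mathrm T}b>0$. By (7), $w\ge-b$. Also by (7), $b_i>0$ implies $cN_i\ge\sigma_i>0$, so $N^{\mathrm T}w=-\varepsilon N^{\mathrm T}b<0$.

If $w$ were outside the open convex cone $C$, the separating hyperplane theorem [8, Section 11] would give $M\neq0$ with $M^{\mathrm T}v\le0\le M^{\mathrm T}w$ for all $v\in C$. Then $M$ would be a normal vector, hence a positive multiple of $N$, contradicting $N^{\mathrm T}w<0$. Thus (8) holds.

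(c) *Irregular solutions.* The function $Q(v)=\sigma^{\mathrm T}v-\tfrac12|v^+|^2$ is continuously differentiable. It is a sum of functions of one coordinate, each bounded above and tending to $-\infty$ in both directions. It therefore attains its maximum over the closed convex cone $\overline C$ at some $v$. Put

$$N=\nabla Q(v)=\sigma-v^+.\tag{10}$$

We stay in $\overline C$ on adding an element of $C$ to $v$, or on rescaling $v$. Maximality thus gives $N^{\mathrm T}w\le0$ for all $w\in C$, and $N^{\mathrm T}v=0$. If $N=0$, then $v=\sigma>0$ and $C$ contains a positive vector, which by Lemma 2 contradicts the efficiency of $X^0$. So $N$ is a normal vector. Nonstationarity gives $v^+\ne0$, and hence $\sigma^{\mathrm T}v=|v^+|^2>0$.

We claim that $v_i\le0$ implies $b_i>0$. For such $i$ we have $N_i=\sigma_i$, so

$$d_i=(1-c)\sigma_i,\qquad (c-1)|N|^2=N^{\mathrm T}v^+=N^{\mathrm T}v^-=\sigma^{\mathrm T}v^-.$$

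If $v^-\ne0$, then $c>1$ and $d_i<0$. If $v^-=0$, then $c=1$, $d=v\ge0$ and $d_i=0$. In either case (6) gives $b_i>0$.

Thus $\sigma^{\mathrm T}v>0$, and $v_i>0$ wherever $b_i=0$. A point of $C$ close to $v$ satisfies the same strict inequalities, and a small positive multiple of that point satisfies (8). □

**Remark 2.** Parts (a) and (b) are the whole proof when there is a single tangent plane, which is the situation described in the proof in [11]. They use only the properties (7) of $b\ge0$, so it is enough there to perturb one zero component of $d$. The perturbation values in [11] are $\mu|f_i(X^0)|$, computed before translation. They are all positive if $\mu>0$ and the origins of the objectives are chosen so that $f_i(X^0)\neq0$. No upper bound on $\mu$ is needed.

**Remark 3.** The constraint qualification enters only through Lemma 2. The proof applies unchanged to any open convex cone $C$ that contains all $w<0$ and satisfies the conclusion of that lemma, with normal vectors and stationarity defined from this cone. It therefore also covers two geometric interpretations, with no constraint qualification.

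(i) Suppose the efficient frontier near $0$ is a continuously differentiable hypersurface with normal $N\ge0$. Take $C=\{w\mid N^{\mathrm T}w<0\}$. Each $w\in C$ lies strictly below a tangent vector, and a curve in the frontier with that velocity gives the conclusion of Lemma 2.

(ii) Suppose $F(\Omega)$ is convex. Take $C=\{w\mid w<\lambda z\text{ for some }\lambda>0,\ z\in F(\Omega)\}$, and use the points $\alpha\lambda z$. If $u$ is also concave, stationarity gives $u(z)\le\sigma^{\mathrm T}z\le0$ on $F(\Omega)$. In this case it suffices to assume that $X^0$ does not maximise the utility.

The algorithm of [11] halves the step size until the utility does not decrease. Since Theorem 1 holds for all small step sizes, the following is immediate.

**Corollary 1.** *Under the assumptions of Theorem 1, repeated halving of any positive step size yields, after finitely many trials, an efficient solution of strictly greater utility than $X^0$.*

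## 4. Illustrative examples

These examples are not needed for the proof. They show the limits of the statement. In each of them $F(X)=X$ and the constraint qualification holds.

### 4.1. A stationary solution that is not optimal

Let $\Omega=\{X\in\mathbb R^2\mid x_1+x_2=0,\ -1\le x_1\le1\}$ and $u=f_1+f_2+f_1^3$. The origin is efficient and regular. It is not even a local maximum of the utility, since $u(t,-t)=t^3$.

However, $\sigma=N=(1,1)$, so $d=0$ and the method of [11] permits no loss. The origin is then the only feasible point of (3) for every $\alpha$. Thus "nonstationary" cannot in general be weakened to "not optimal".

### 4.2. An irregular solution

Let

$$\Omega=\{X\in\mathbb R^3\mid x_1+x_2\le0,\ \ x_1+x_2+2x_3\le0,\ \ x_1,x_2,x_3\ge-1\}.$$

Take $X^0=0$ and any utility with $\sigma=(2,1,1)$. The origin is efficient. Its normal vectors are the nonzero nonnegative combinations of $(1,1,0)$ and $(1,1,2)$, so it is nonstationary.

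The choice $N=(1,1,2)$ gives $d=(7/6,\,1/6,\,-2/3)$. The constraints of (3) then force $x_1=x_2=0$ and $x_3\le0$, so the unique optimal solution is $X^0$ for every $\alpha$. An arbitrary normal vector therefore does not suffice.

Rule (10) gives $v=(1,-1,0)$, $N=(1,1,1)$ and $d=(2/3,\,-1/3,\,-1/3)$. For $0<\alpha\le3$, the solution of (3) is now $(\alpha/3,\,-\alpha/3,\,0)$. The gain in utility is $\alpha/3+o(\alpha)$.

### 4.3. Cycling of the iterates

Corollary 3 of [11] asserts in addition that the iterates converge to a stationary solution. This does not follow from the improvement theorem, and it fails for the algorithm as stated. In this example the objectives are not translated. Let

$$\Omega=\{X\in\mathbb R^2\mid(x_1+1)^2+(x_2+1)^2\le5\},\qquad u=2(f_1+f_2)-\rho(|F|),$$

where $\rho(r)=r$ for $r\ge1/2$ and $\rho(r)=r^2+1/4$ for $0\le r\le1/2$. This utility is concave and continuously differentiable, and its partial derivatives are at least $1$.

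At the efficient solution $A=(1,0)$ we have $\sigma=(1,2)$, $N=(2,1)$ and $d=(-3/5,\,6/5)$. The algorithm first tries the step size that maximises $u(A+\alpha d)$. This function is strictly concave. Its maximum is at $\alpha=5/3$, where $A+\alpha d=(0,2)$ and the gradient $(2,1)$ is orthogonal to $d$.

The auxiliary problem then maximises $x_1+2x_2$ over $\Omega$ subject to $X\ge0$. Its unique solution is $B=(0,1)$. Since $u(B)=u(A)=1$, the step is accepted. By symmetry, the next step returns to $A$. The iterates therefore alternate between two nonstationary solutions.

## 5. Concluding remarks

At a regular nonstationary solution satisfying the constraint qualification, the improvement theorem of [11] comes down to the tilted direction (9) and the comparison $u(z)\ge u(\alpha s)$ on a fixed simplex. The same comparison covers irregular solutions once the normal vector is chosen by (10). Neither convexity of the problem nor second derivatives are required. The theorem concerns a single step, and no claim is made about convergence of the iterates. By Section 4.3, such a claim would require a change to the algorithm or further assumptions. Sufficient increase tests of the kind discussed in [9] are a natural candidate.
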